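# How Many Outliers Does Covariance Thresholding Create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance thresholding estimates sparse principal components from the top eigenvectors of the soft-thresholded sample covariance matrix. Deshpande and Montanari proved that it succeeds up to sparsity $s_0$ of order $\sqrt n$. They also suggested estimating the number of components by counting the eigenvalues outside the bulk. Thresholding does not preserve rank, however, and we determine how many such outliers a single component can create.

The dimension $p$ is proportional to the sample size $n$, and the threshold is $\tau/\sqrt n$. We first locate the outliers for any fixed number of spikes of arbitrary shape, assuming only that their entries tend to zero. Earlier sharp results covered one spike with entries of equal magnitude. We then optimize over the shape. One spike can create $k$ outliers if and only if its strength exceeds an explicit value $b_k$, and the $b_k$ form an arithmetic progression. When $s_0/\sqrt n$ is small and $\tau^2=\gamma\log(p/s_0^2)$, the count is correct for $\gamma<2$, while its worst-case value has order $\log^2(p/s_0^2)$ for $\gamma>2$. One additional step removes the excess.

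## 1 Introduction

Consider $n$ independent observations from the spiked covariance model
$$x_i=\sum_{q=1}^r\sqrt{\beta_q}\,u_{q,i}\,v_q+z_i\in\mathbb R^p. \tag{1}$$
The spikes $v_1,\dots,v_r$ are orthonormal, and the union of their supports has size $s_0$. The variables $u_{q,i}\sim\mathsf N(0,1)$ and $z_i\sim\mathsf N(0,I_p)$ are independent. Write $\Sigma=\sum_q\beta_qv_qv_q^{\mathsf T}$ and $\widehat\Sigma=n^{-1}\sum_ix_ix_i^{\mathsf T}-I_p$.

If $p/n\to\alpha$, each spike with $\beta_q>\sqrt\alpha$ pulls exactly one eigenvalue of $\widehat\Sigma$ out of the bulk, and weaker spikes pull out none [BBP05, Pau07]. Sparsity makes weaker spikes accessible. Diagonal thresholding [JL09] finds them when $s_0\lesssim\sqrt{n/\log p}$ [AW09]. Covariance thresholding, proposed in [KNV15] and analyzed by Deshpande and Montanari [DM16], reaches $s_0\lesssim\sqrt n$. It uses the top eigenvectors of
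$$M=n^{-1/2}\,\eta(\sqrt n\,\widehat\Sigma),\qquad \eta(x)=\operatorname{sgn}(x)(|x|-\tau)_+,$$
where $\eta$ acts entrywise. Later work studied its robustness [dKNS20] and traded running time for signal strength [Nov23].

The guarantees of [DM16] take $r$ as known. Section 4 of that paper gives a data-driven variant, whose analysis is left open. It estimates $r$ by the number of eigenvalues of $M$ that separate from the bulk.

The sharpest description of these eigenvalues that we know of is due to Feldman, Misiakiewicz and Romanov [FMR24], building on [CS13, FM19]. They find the exact phase transition for one *flat* spike, with entries in $\{0,\pm s_0^{-1/2}\}$. Flatness matters here, because an odd entrywise function maps $vv^{\mathsf T}$ to a multiple of itself when $v$ is flat. In related nonlinear models, Hadamard powers of a spike are known to act as signals [GKK+23, Fel23]. Kernels with an even part can also create spurious outliers [FM19, FMR24], but $\eta$ is odd. These results leave the following question.

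> *How many eigenvalues can a single spike pull out of the bulk of the thresholded covariance matrix?*

We answer it exactly, for every threshold, aspect ratio and signal strength. The number grows linearly with the strength. The suggested rank estimate can therefore fail, even where the estimation guarantees of [DM16] hold.

Section 2 states the results and Section 3 explains the ideas. Section 4 gives a corrected rank estimate. Sections 5 to 8 contain the main proofs.

## 2 Setting and main results

We make the following assumption throughout.

**A0.** The numbers $r$, $\beta_1,\dots,\beta_r>0$ and $\tau>0$ are fixed, and $p/n\to\alpha\in(0,\infty)$. The spikes are deterministic, and $\max_q\|v_q\|_\infty\to0$.

For $\xi\sim\mathsf N(0,1)$ put
$$g(x)=\mathbb E\,\eta(x+\xi),\qquad a=g'(0)=\mathbb P(|\xi|>\tau),\qquad \nu=\mathbb E\,\eta(\xi)^2>a^2,$$
and define
$$\Lambda(\theta)=\theta+\frac{\alpha a^2}{\theta-\alpha a}+\frac{\alpha(\nu-a^2)}{\theta},\qquad\theta>\alpha a. \tag{2}$$
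This function is strictly convex. Let $\theta_*$ be its minimizer. The upper edge of the bulk is $\lambda_+=\Lambda(\theta_*)$.

Write $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. A model has *at least $k$ outliers* if $\mathbb P(\lambda_k(M)\ge\lambda_++\varepsilon)\to1$ for some $\varepsilon>0$. It has *at most $k$ outliers* if $\lambda_{k+1}(M)\to\lambda_+$ in probability. Only eigenvalues above the bulk are counted.

### 2.1 Locating the outliers

Let $V=[v_1,\dots,v_r]$ and $W=V\operatorname{diag}(\sqrt{\beta_q})$. Let $\bar V$ be $V$ with $r$ zero rows appended. With $g$ acting entrywise, define the deterministic objects
$$H=n^{-1/2}g(\sqrt n\,\Sigma),\qquad D=\begin{pmatrix}H&a\sqrt\alpha\,W\\ a\sqrt\alpha\,W^{\mathsf T}&\alpha a\,I_r\end{pmatrix},\qquad\theta_k=\lambda_k(D).$$

**Theorem 1.** *For every fixed $k$,*
$$\lambda_k(M)=\Lambda(\theta_k\vee\theta_*)+o_P(1).$$
*Moreover, let $\varphi$ be continuous with compact support in $(\lambda_+,\infty)$. Put $\tilde\varphi(\theta)=\Lambda'(\theta)\varphi(\Lambda(\theta))$ for $\theta>\theta_*$, and $\tilde\varphi(\theta)=0$ otherwise. With $\varphi$ and $\tilde\varphi$ acting on eigenvalues,*
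$$V^{\mathsf T}\varphi(M)V=\bar V^{\mathsf T}\tilde\varphi(D)\bar V+o_P(1).$$

No sparsity is assumed. It will be convenient to eliminate the lower block of $D$. Taking a Schur complement gives, for $\theta>\alpha a$,
$$\theta_k>\theta\iff\lambda_k\Big(H+\frac{\alpha a^2}{\theta-\alpha a}\Sigma\Big)>\theta. \tag{3}$$

As a first consequence, the flat spike is the hardest one to detect. The transition found in [FMR24] is thus a guarantee for all shapes.

**Corollary 2.1.** *Let $r=1$, $\beta=\beta_1$ and $\kappa>0$. Every spike with $s_0\le\kappa\sqrt n$ has at least one outlier if and only if*
$$\kappa\,g(\beta/\kappa)+\frac{\alpha a^2\beta}{\theta_*-\alpha a}>\theta_*.$$

*Proof.* The function $g$ is convex on $[0,\infty)$ and vanishes at zero (Section 5.2). Hence $y\mapsto\sqrt y\,g(\sqrt y)$ is convex, since its derivative at $y=x^2$ is $(g(x)/x+g'(x))/2$. Pad the support to size $\lfloor\kappa\sqrt n\rfloor$, and apply Jensen's inequality to the numbers $n\Sigma_{ij}^2$ on it. This gives $v^{\mathsf T}Hv\ge\kappa g(\beta/\kappa)+o(1)$. For the flat spike of that size, $H=(\kappa g(\beta/\kappa)+o(1))vv^{\mathsf T}$. Now use (3) and Theorem 1. ∎

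### 2.2 Counting the outliers

For $\theta\ge\theta_*$ and $k\ge1$ define
$$b_k(\theta)=\frac{\theta(\theta-\alpha a)}{\theta-\alpha a(1-a)}+\frac{4(k-1)\,\theta}{1-a},\qquad b_k=b_k(\theta_*).$$
Our main result determines how large each eigenvalue can be.

**Theorem 2.** *Let $r=1$, $\beta=\beta_1$, $k\ge1$ and $\theta\ge\theta_*$.*

*(a) If $\beta\le b_k(\theta)$, then $\lambda_k(M)\le\Lambda(\theta)+o_P(1)$ for every spike.*

*(b) If $\beta>b_k(\theta)$, there are $\varepsilon>0$ and a spike with $\mathbb P(\lambda_k(M)\ge\Lambda(\theta)+\varepsilon)\to1$. This spike has $s_0=\Theta(\sqrt n)$, and its nonzero entries take $2k-1$ values, all of order $s_0^{-1/2}$.*

*In particular, the largest possible number of outliers is zero for $\beta\le b_1$, and for $\beta>b_1$ it is*
$$\Big\lceil\frac{(1-a)(\beta-b_1)}{4\theta_*}\Big\rceil. \tag{4}$$

**Remark 2.2.** As $\tau\to0$ we have $b_1\to\sqrt\alpha$ and $b_2\to\infty$, which recovers ordinary PCA. As $\tau\to\infty$ we have $b_k\sim(4k-3)\sqrt{\alpha\nu}$. New outliers then become possible at $5,9,13,\dots$ times the strength needed for the first.

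**Remark 2.3.** For spikes with disjoint supports, $D$ is block diagonal and the counts (4) add. Theorem 1 also covers overlapping supports, but we do not solve the extremal problem for them.

### 2.3 Very sparse spikes

The estimation bounds of [DM16] are informative when $s_0/\sqrt n$ is small. They use $\tau^2=\gamma\log(p/s_0^2)$ with a large constant $\gamma$. In this regime the outlier count has a sharp transition in $\gamma$.

**Theorem 3.** *Fix $\alpha$, $\gamma>0$ and $\beta_1,\dots,\beta_r$. For all sufficiently small $\kappa>0$, the following holds with $\tau^2=\gamma\log(\alpha/\kappa^2)$.*

*(a) If $\gamma<2$, every model with $s_0\le\kappa\sqrt n$ has exactly $r$ outliers.*

*(b) If $\gamma>2$ and $r=1$, every spike with $s_0\le\kappa\sqrt n$ has at most $C\tau^4$ outliers, and some such spike has at least $c_\gamma\tau^4$. Here $C$ is absolute and $c_\gamma>0$ depends only on $\gamma$.*

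Thus for $\gamma>2$, decreasing $\kappa$ improves the estimate of $v$ and makes the worst-case estimate of $r$ diverge.

## 3 Intuition and proof strategy

Suppose the entries of $v$ take a few widely separated magnitudes, and ignore the noise. Thresholding then keeps the large products $v_iv_j$ and erases the small ones. Take medium, small and large coordinates, carrying fractions $2/5$, $2/5$ and $1/5$ of $\|v\|^2$. Choose the magnitudes so that a product survives when one factor is large or both are medium. The thresholded signal acts on the three groups as
$$\beta\begin{pmatrix}1&0&1\\0&0&1\\1&1&1\end{pmatrix}\operatorname{diag}\Big(\frac25,\frac25,\frac15\Big).$$
Its eigenvalues are $\beta(1\pm\sqrt5)/5$ and $\beta/5$. One spike has produced two positive eigenvalues.

In general the surviving pairs form a threshold graph; see [JTT13] for spectra of such graphs. Its eigenvalue equation describes a planar vector moved by horizontal and vertical shears. We measure the direction of this vector by arc length on the boundary of the square $[-1,1]^2$. Each further positive eigenvalue requires another half turn, of length $4$, and shears have speed at most one. This gives the factor $4$ in $b_k$.

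The argument is a variant of Prüfer's method, in the spirit of Krein's extremal problems for strings [Kre55]. The constants $1/(4k-3)$ also occur among the Bernstein numbers of the Volterra operator [Lef17].

Noise replaces $\eta$ by $g$, which amounts to averaging over a random threshold. Since $\lambda_k$ is not convex, a bound for each threshold does not bound the average. We show that the logarithm of the random threshold is infinitely divisible. It can therefore be split into independent halves, one for the row and one for the column. The averaged matrix is then a compression of a single weighted threshold graph, and the bound holds without loss.

## 4 Practical aspects

Take $p=n$ and $\beta=1.4$, as in the experiments of [DM16], and $\tau=4$, which is in the range recommended there. Then $\theta_*\approx0.0025$, a second outlier is possible once $\beta>0.013$, and (4) is about $140$. These are limits as $n\to\infty$. Spikes attaining (4) span many scales and need very large $n$.

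The excess is easy to remove, because the unthresholded signal has rank $r$ on the whole outlier eigenspace. Fix $\varepsilon>0$. Let $\widehat U$ contain the orthonormal eigenvectors of $M$ with eigenvalues above $\lambda_++\varepsilon$. As in the algorithm of [DM16], compute $\widehat\Sigma'$ from $n$ further samples. Let $\tilde r$ be the number of eigenvalues of $\widehat U^{\mathsf T}\widehat\Sigma'\widehat U$ above $n^{-1/4}$.

**Proposition 4.1.** *We have $\mathbb P(\tilde r\le r)\to1$. If the supports are disjoint and each spike, taken alone, has $\Lambda(\theta_1\vee\theta_*)\ge\lambda_++2\varepsilon$, then $\mathbb P(\tilde r=r)\to1$.*

*Proof.* Since $|g(x)|\le|x|$, the norm $\|D\|_F$ is bounded. By Theorem 1, $\widehat U$ has a bounded number of columns with probability tending to one. Independence gives $\widehat U^{\mathsf T}\widehat\Sigma'\widehat U=\widehat U^{\mathsf T}\Sigma\widehat U+O_P(n^{-1/2})$, and the first claim follows.

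For the second, change the signs of coordinates so that all spikes are nonnegative. The block of $D$ belonging to $v_q$ then has a nonnegative unit top eigenvector $\psi$. Put $y=\sqrt{\beta_q}\langle\psi,(v_q,0)\rangle$. Since $H\le\Sigma$ entrywise,
$$\alpha a<\theta_*\le\psi^{\mathsf T}D\psi\le y^2+2a\sqrt\alpha\,y+\alpha a.$$
So $y$ is bounded away from zero.

Choose $0\le\varphi\le1$, supported in $(\lambda_++\varepsilon,\infty)$ and equal to one on $[\lambda_++2\varepsilon,C]$ for a large $C$. The matrix $\bar V^{\mathsf T}\tilde\varphi(D)\bar V$ is diagonal, with entries bounded away from zero. Also $V^{\mathsf T}\widehat U\widehat U^{\mathsf T}V\succeq V^{\mathsf T}\varphi(M)V$. By Theorem 1, $\widehat U^{\mathsf T}\Sigma\widehat U$ has $r$ eigenvalues bounded away from zero. ∎

## 5 Proof preliminaries

### 5.1 Notation

We write $\|\cdot\|$ for the operator, Euclidean or $L^2$ norm, and $\circ$ for the entrywise product. The standard Gaussian density is $\phi$. The $i$-th row of a matrix $A$ is $A_i$. Unless called absolute, constants $C$ may depend on $\alpha$, $r$ and the $\beta_q$.

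Put $n'=n-r$. Let $Z$ be an $n'\times p$ standard Gaussian matrix with columns $\tilde z_i$, and set $\xi_{ij}=\langle\tilde z_i,\tilde z_j\rangle/\sqrt{n'}$. The *null matrix* $N$ has zero diagonal and entries $N_{ij}=\eta(\xi_{ij})/\sqrt n$.

### 5.2 Preliminary facts

The function $g$ is odd and entire, with $g'(x)=\mathbb P(|x+\xi|>\tau)$ and
$$g''(x)=\phi(x-\tau)-\phi(x+\tau)=2\phi(\tau)e^{-x^2/2}\sinh(\tau x).$$
On the real line, $|g(x)|\le|x|$, $|g(x)-x|\le\tau$ and $|g''(x)|\le1$. On $(0,\infty)$ the function $g''$ is positive, with integral $1-a$ and first moment $\tau$. Let $T>0$ have density $g''/(1-a)$. Taylor's formula gives
$$g(x)=ax+(1-a)\,\mathbb E(x-T)_+,\qquad x\ge0. \tag{5}$$

The next lemma uses the Maurey–Pisier method, as does [DM16]. We apply it directly to the matrix.

**Lemma 5.1.** *Let $f_{ij}=f_{ji}$ be $1$-Lipschitz functions with $\max_ip^{-1}\sum_{j\ne i}\int f_{ij}'(x)^2dx\le\delta$. Let $F$ have zero diagonal and entries $f_{ij}(\xi_{ij})/\sqrt n$. Then $\mathbb E\|F-\mathbb EF\|\le C\sqrt\delta+o(1)$, uniformly in the $f_{ij}$.*

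*Proof.* For a locally Lipschitz map $F$ into a finite-dimensional normed space, [Pis86, Theorem 2.2] gives $\mathbb E\|F(Z)-\mathbb EF(Z)\|\le\frac\pi2\mathbb E\|dF(Z)[Z']\|$, where $Z'$ is an independent copy of $Z$. Here
$$dF(Z)[Z']=(nn')^{-1/2}\,B\circ(Z^{\mathsf T}Z'+Z'^{\mathsf T}Z),\qquad B_{ij}=f'_{ij}(\xi_{ij})\mathbf 1_{i\ne j}.$$
Given $Z$, the columns of $Z^{\mathsf T}Z'$ are independent centered Gaussians with covariance $Z^{\mathsf T}Z\preceq\|Z\|^2I$. By Jensen's inequality we may replace $Z^{\mathsf T}Z'$ by $\|Z\|\,G$, where $G$ is a standard Gaussian $p\times p$ matrix. Since $B$ is symmetric and $|B_{ij}|\le1$, [BvH16, Theorem 3.1] gives
$$\mathbb E_G\|B\circ G\|\le C\big(\max_i\|B_i\|+\sqrt{\log p}\big).$$

Condition on $\tilde z_i$, with $\|\tilde z_i\|^2\ge n'/2$. The $\xi_{ij}$, $j\ne i$, are then independent with densities at most one, so $\|B_i\|^2$ has conditional mean at most $\delta p$. Hoeffding's inequality and a union bound give $\max_i\|B_i\|^2\le\delta p+p^{2/3}$ with probability tending to one. This maximum never exceeds $p$, so its mean is at most $\delta p+o(p)$. Conclude by Cauchy–Schwarz and $\mathbb E\|Z\|^2\le Cn$. ∎

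The behavior of the null matrix is known.

**Lemma 5.2** ([CS13, FM19, FMR24]). *The empirical spectral distribution of $N$ converges in probability to a law $\mu$ with upper edge $\lambda_+$. The transform $m(z)=\int(z-x)^{-1}\mu(dx)$ satisfies $\Lambda(1/m(z))=z$. On $(\lambda_+,\infty)$, the function $1/m$ is the inverse of $\Lambda|_{(\theta_*,\infty)}$. Finally, $\|N\|\to\lambda_+$ in probability.*

The statements about $\mu$ are [CS13, Theorem 3.4] and [FMR24, Corollary 1.2]. Convergence of the norm is [FM19, Theorem 1.4] for odd $C^1$ kernels with bounded derivative and $a\ge0$. To pass to $\eta$, choose an odd $C^1$ function $\eta_\delta$ with $0\le\eta_\delta'\le1$ and $\eta_\delta'=\eta'$ outside a set of measure $\delta$. Apply Lemma 5.1 to $\eta-\eta_\delta$, for which $\mathbb EF=0$, and let $\delta\to0$.

## 6 Proof of Theorem 1

Let $\Xi$ be a standard Gaussian $p\times r$ matrix independent of $N$, and put $L=[\,I_p,\ \Xi/\sqrt{\alpha n}\,]$. The theorem follows from two propositions. The first separates signal from noise. The second shows that the noise has no preferred direction.

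**Proposition 6.1.** *The data can be coupled with $(N,\Xi)$ so that $\|M-N-LDL^{\mathsf T}\|=o_P(1)$.*

**Proposition 6.2.** *Let the pair $x,y\in\mathbb R^p$ be independent of $N$, with $\|x\|,\|y\|=O_P(1)$ and $\|x\|_\infty=o_P(1)$. For bounded continuous $\varphi$,*
$$x^{\mathsf T}\varphi(N)y=\langle x,y\rangle\int\varphi\,d\mu+o_P(1).$$

Their proofs are in Sections 6.1 and 6.2. The remaining argument is the finite-rank method of [BGN11].

*Proof of Theorem 1.* Fix $0<\varepsilon<\theta_*$. Let $D_\varepsilon=P\Theta P^{\mathsf T}$ be the part of the spectral decomposition of $D$ with eigenvalues exceeding $\varepsilon$ in modulus. Its rank is bounded, because $\|D\|_F$ is bounded.

The first $p$ rows of $D$ have norm $o(1)$ uniformly, by A0. The same holds for $P=DP\Theta^{-1}$. Hence $Q=LP$ has entries that are uniformly $o_P(1)$, and
$$Q^{\mathsf T}Q=I+o_P(1),\qquad Q^{\mathsf T}V=P^{\mathsf T}\bar V+o_P(1).$$
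Put $M_\varepsilon=N+Q\Theta Q^{\mathsf T}$. Since $\|L\|^2\to2$, we have $\|M-M_\varepsilon\|\le3\varepsilon$ with probability tending to one.

For fixed $z>\lambda_+$ let $R=(z-N)^{-1}$, which is positive definite with probability tending to one. By Sylvester's law of inertia,
$$\lambda_k(M_\varepsilon)>z\iff\lambda_k(R^{1/2}Q\Theta Q^{\mathsf T}R^{1/2})>1.$$
Proposition 6.2 gives $Q^{\mathsf T}RQ=m(z)I+o_P(1)$, so the eigenvalue on the right is $m(z)\lambda_k(D_\varepsilon)+o_P(1)$. Interlacing and Lemma 5.2 also give $\lambda_k(M_\varepsilon)\ge\lambda_+-o_P(1)$. Taking $z$ in a fine finite grid, we obtain $\lambda_k(M_\varepsilon)=\Lambda(\theta_k\vee\theta_*)+o_P(1)$. Letting $\varepsilon\to0$ proves the first claim.

For nonreal $z$, Proposition 6.2 and the Woodbury formula give
$$V^{\mathsf T}(z-M_\varepsilon)^{-1}V=\bar V^{\mathsf T}\big(1/m(z)-D_\varepsilon\big)^{-1}\bar V+o_P(1).$$
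For real $\theta$, the function $(1/m(z)-\theta)^{-1}$ is the transform of a probability measure. Its poles show that on $(\lambda_+,\infty)$ this measure equals $\Lambda'(\theta)\delta_{\Lambda(\theta)}$ if $\theta>\theta_*$, and vanishes otherwise. The functions $x\mapsto(z-x)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, so the second claim holds for $M_\varepsilon$. To pass to $M$, approximate $\varphi$ by polynomials on a bounded interval and let $\varepsilon\to0$. ∎

### 6.1 Proof of Proposition 6.1

Let $U=(u_{q,i})\in\mathbb R^{n\times r}$. Rotate $\mathbb R^n$ so that $U$ becomes $(U^{\mathsf T}U)^{1/2}$ followed by zero rows. The rotated noise matrix is standard Gaussian and independent of $U$. Call its first $r$ rows $\Xi^{\mathsf T}$ and the others $Z$. Then
$$\widehat\Sigma=Y_0Y_0^{\mathsf T}+Z^{\mathsf T}Z/n-I,\qquad Y_0=W(U^{\mathsf T}U/n)^{1/2}+\Xi/\sqrt n.$$

Put $Y=W+\Xi/\sqrt n$ and $e_{ij}=\sqrt n(YY^{\mathsf T})_{ij}$. We have $\|Y\|_F=O_P(1)$, $\|Y-Y_0\|_F=o_P(1)$ and $\max_i\|Y_i\|=o_P(1)$. The diagonals of $\widehat\Sigma$ and $YY^{\mathsf T}$ are uniformly $o_P(1)$, so diagonals can be ignored. Since $\eta$ is $1$-Lipschitz, the off-diagonal part of $M$ is within $o_P(1)$, in Frobenius norm, of the matrix with entries $\eta(\xi_{ij}+e_{ij})/\sqrt n$.

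Condition on $\Xi$ and set $f_{ij}(x)=\eta(x+e_{ij})-\eta(x)$. Then $|f_{ij}'|\le1$ and $\int f_{ij}'^2\le2|e_{ij}|$, while
$$\max_i\frac1p\sum_j|e_{ij}|\le\sqrt{n/p}\,\|Y\|\max_i\|Y_i\|=o_P(1).$$
By Lemma 5.1 we may replace each $f_{ij}(\xi_{ij})$ by its conditional mean, which is $\int_0^{e_{ij}}\mathbb P(|t+\xi_{12}|>\tau)\,dt$. The distribution function of $\xi_{12}$ converges uniformly to that of $\xi$. So this mean is $g(e_{ij})+o(1)|e_{ij}|$, uniformly in $i,j$. Therefore
$$\big\|M-N-n^{-1/2}g(\sqrt n\,YY^{\mathsf T})\big\|=o_P(1).$$

Finally, write $g(x)=ax+g_0(x)$, so that $|g_0'(x)|\le|x|$. Put $A=\sqrt n\,\Sigma$ and
$$\Delta=\sqrt n\,YY^{\mathsf T}-A=W\Xi^{\mathsf T}+\Xi W^{\mathsf T}+\Xi\Xi^{\mathsf T}/\sqrt n.$$
We have $(\mathbb E\Delta_{ij}^4)^{1/2}\le C(\Sigma_{ii}+\Sigma_{jj}+1/n)$. Hence
$$\frac1n\mathbb E\|g_0(A+\Delta)-g_0(A)\|_F^2\le\frac2n\sum_{i,j}\mathbb E\big(A_{ij}^2\Delta_{ij}^2+\Delta_{ij}^4\big)\le C\Big(\max_i\Sigma_{ii}+\frac1n\Big)\to0.$$
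The identity $aYY^{\mathsf T}+n^{-1/2}g_0(A)=LDL^{\mathsf T}$ completes the proof. ∎

### 6.2 Proof of Proposition 6.2

Condition on $x,y$, and assume $\varphi$ is real with $|\varphi|\le1$. Since $\eta$ is odd, the law of $\Gamma=\varphi(N)$ is invariant under conjugation by signed permutation matrices.

The entries $\Gamma_{ij}$, $i<j$, are therefore orthogonal in $L^2$, with second moment at most $1/(p-1)$. The variables $d_i=\Gamma_{ii}-p^{-1}\operatorname{tr}\Gamma$ are exchangeable, sum to zero, and satisfy $\mathbb Ed_i^2\le1$. Consequently
$$\mathbb E\Big(\sum_{i\ne j}x_iy_j\Gamma_{ij}\Big)^2\le\frac{2\|x\|^2\|y\|^2}{p-1},\qquad\mathbb E\Big(\sum_ix_iy_id_i\Big)^2\le2\|x\|_\infty^2\|y\|^2.$$
Both bounds tend to zero, and $p^{-1}\operatorname{tr}\Gamma\to\int\varphi\,d\mu$ by Lemma 5.2. ∎

## 7 Proof of Theorem 2

We again use two propositions, proved in Sections 7.1 and 7.2.

**Proposition 7.1.** *The law of $\log T$ is infinitely divisible.*

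**Proposition 7.2.** *Let $c\ge0$ and $\omega_k=4(k-1)+1/(1+c)$. Let $S$ be a real random variable with $\mathbb P(S+S'=0)=0$, where $S'$ is an independent copy. On $L^2$ of its probability space, the integral operator with kernel $c+\mathbf 1\{S+S'>0\}$ satisfies*
$$\lambda_k\le1/\omega_k.$$
*Equality holds if $S$ takes the values $(-1)^{i-1}i$, $1\le i\le2k-1$, with probabilities $\pi_i=2/\omega_k$ for $i<2k-1$ and $\pi_{2k-1}=1/((1+c)\omega_k)$.*

*Proof of Theorem 2.* Changing signs of coordinates, assume $w=\sqrt\beta\,v\ge0$. Let $E$ be a standard exponential variable independent of $T$, and put
$$\Psi(x)=\mathbb P(Te^E<x)=\mathbb E(1-T/x)_+.$$
By (5), $H=a\,ww^{\mathsf T}+(1-a)K$, where $K_{ij}=w_iw_j\Psi(\sqrt n\,w_iw_j)$. Thus (3) reads
$$\theta_k>\theta\iff\lambda_k(K+c\,ww^{\mathsf T})>\frac\theta{1-a},\qquad c=\frac{a\theta}{(1-a)(\theta-\alpha a)}. \tag{6}$$
For this value of $c$, direct substitution gives $b_k(\theta)=\omega_k\theta/(1-a)$.

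*(a)* By Proposition 7.1, $\log T+E$ is infinitely divisible. It therefore has the law of $\zeta+\zeta'$ for some independent and identically distributed $\zeta,\zeta'$.

Draw an index $I$ with $\mathbb P(I=i)=v_i^2$, independently of $\zeta$, and set $S=\log(n^{1/4}w_I)-\zeta$. Then $S+S'$ has a density, and
$$\mathbb P(S+S'>0\mid I=i,\ I'=j)=\Psi(\sqrt n\,w_iw_j).$$
Compress the operator of Proposition 7.2 to functions of $I$. In the orthonormal basis $\mathbf 1\{I=i\}/v_i$, indexed by the support of $v$, its matrix is $(K+c\,ww^{\mathsf T})/\beta$. The min–max principle gives
$$\lambda_k(K+c\,ww^{\mathsf T})\le\beta/\omega_k.$$
If $\beta\le b_k(\theta)$, then (6) yields $\theta_k\le\theta$. Apply Theorem 1.

*(b)* Choose $\theta'>\theta$ with $\beta>b_k(\theta')$, and define $c$ and $\omega_k$ from $\theta'$. Let $u_i=(-1)^{i-1}i$, and let $\pi_i$ be as in Proposition 7.2. Fix $h>0$. For each $i\le2k-1$, give $w$ a group of $\lfloor\beta\pi_ie^{-2hu_i}\sqrt n\rfloor$ coordinates equal to $n^{-1/4}e^{hu_i}$. Rescale by $1+o(1)$ so that $\|w\|^2=\beta$.

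On the span of the group indicators, $K+c\,ww^{\mathsf T}$ converges to the matrix with entries
$$\beta\sqrt{\pi_i\pi_j}\,\big(c+\Psi(e^{h(u_i+u_j)})\big).$$
As $h\to\infty$, $\Psi(e^{h(u_i+u_j)})\to\mathbf 1\{u_i+u_j>0\}$. So the $k$-th eigenvalue of this matrix tends to $\beta/\omega_k>\theta'/(1-a)$. For a large fixed $h$, (6) gives $\theta_k>\theta'$ for all large $n$. Apply Theorem 1.

Formula (4) counts the $k$ with $b_k<\beta$. ∎

### 7.1 Proof of Proposition 7.1

Expand the hyperbolic sine in the density of $T$ and integrate term by term. For $\operatorname{Re}z>-2$ this gives
$$\mathbb E\,T^z=2^{z/2}\,\Gamma\Big(1+\frac z2\Big)\frac{y(\tau;z)}{y(\tau;0)},\qquad y(x;z)=\sum_{j\ge0}\frac{(z+2)(z+4)\cdots(z+2j)}{(2j+1)!}\,x^{2j+1}.$$
The product in the numerator is at most $2^j(|z|^j+(2j)^j)$ in modulus. Hence $y(\tau;\cdot)$ is entire of order at most $1/2$.

As a function of $x$, the series solves
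$$-y''+xy'=-(z+1)y,\qquad y(0)=0,\quad y'(0)=1.$$
So $y(\tau;z)=0$ exactly when $-(z+1)$ is a Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator on $(0,\tau)$. These zeros are real. They are also simple, because at a zero
$$e^{-\tau^2/2}\,y'(\tau)\,\partial_zy(\tau)=-\int_0^\tau y^2e^{-x^2/2}dx\ne0.$$

On $(0,\infty)$ the Dirichlet eigenfunctions are the odd Hermite polynomials, with eigenvalues $1,3,5,\dots$. By domain monotonicity, the zeros are $-\rho_1>-\rho_2>\cdots$ with $\rho_j\ge2j$. Hadamard's factorization and the product formula for $\Gamma$ now give, for a real constant $c_0$,
$$\mathbb E\,T^z=e^{c_0z}\prod_{j\ge1}\frac{1+z/\rho_j}{1+z/(2j)}\,e^{z/(2j)}.$$
By Frullani's integral,
$$\frac{1+z/\rho_j}{1+z/(2j)}=\exp\int_0^\infty(e^{-zx}-1)\,\frac{e^{-2jx}-e^{-\rho_jx}}{x}\,dx.$$
Since $\rho_j\ge2j$, on the imaginary axis this is a compound Poisson characteristic function. Infinite divisibility is preserved by shifts, convolutions and weak limits, which proves the claim. ∎

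### 7.2 Proof of Proposition 7.2

Truncate $S$ and round it to the grid $\varepsilon(\mathbb Z+\frac14)$. Since $\mathbb P(S+S'=0)=0$, the resulting operators converge in Hilbert–Schmidt norm as the approximation is refined. We may therefore assume that $S$ takes values $u_1,\dots,u_J$, with $0<|u_1|<\dots<|u_J|$ and probabilities $\pi_i>0$.

*The eigenvalue equation.* Let $(f_j)$ be an eigenvector with eigenvalue $t>0$. Extend it to a step function on $\mathbb R$ by
$$t\,f(u)=c\sum_j\pi_jf_j+\sum_{j:\,u_j>-u}\pi_jf_j. \tag{7}$$
Then $f(u_j)=f_j$, and $f$ jumps by $\pi_jf_j/t$ at $-u_j$.

Put $u_0=0$ and $u_{J+1}=\infty$. Let $(x_i,y_i)$ be the value of $(f(u),f(-u))$ for $|u_i|<u<|u_{i+1}|$. Then $x_0=y_0$, and
$$(x_i,y_i)=\begin{cases}(x_{i-1},\ y_{i-1}-\pi_ix_{i-1}/t)&\text{if }u_i>0,\\ (x_{i-1}+\pi_iy_{i-1}/t,\ y_{i-1})&\text{if }u_i<0.\end{cases} \tag{8}$$
Thus $x_0$ determines $f$, the eigenvalue is simple, and we may take $(x_0,y_0)=(1,1)$. Letting $u\to\pm\infty$ in (7) gives
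$$(x_J,y_J)\ \text{ is parallel to }\ (1+c,\,c). \tag{9}$$

Conversely, a solution of (8) started at $(1,1)$ defines a step function with the required jumps. It therefore satisfies (7) up to an additive constant. Condition (9) says that $f(-\infty)=c\,(f(\infty)-f(-\infty))$, which makes the constant zero. So $t$ is an eigenvalue if and only if (9) holds.

*Rotation on the square.* Step $i$ of (8) runs one of the flows $(\dot x,\dot y)=(0,-x)$ or $(\dot x,\dot y)=(y,0)$ for time $\pi_i/t$. Project the moving point radially onto the boundary of $[-1,1]^2$.

On the vertical sides, the coordinate $\sigma=y/x$ satisfies $\dot\sigma=-1$ under the first flow and $\dot\sigma=-\sigma^2$ under the second. On the horizontal sides, $\sigma=x/y$ satisfies $\dot\sigma=\sigma^2$ and $\dot\sigma=1$ respectively. In all cases the projection moves clockwise with speed at most one. The total arc length $\Omega(t)$ that it travels therefore satisfies
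$$0<\Omega(t)\le\sum_i\pi_i/t=1/t.$$

The function $\Omega$ is continuous and strictly decreasing. Indeed, the arc length reached after a step is strictly increasing in the arc length before it, and nondecreasing in the duration. For the first step it is strictly increasing in the duration.

The points $\pm(1,c/(1+c))$ are reached from $(1,1)$ after arc lengths $\omega_1,\omega_2,\dots$. Hence the $k$-th positive eigenvalue, if it exists, is the solution of $\Omega(t)=\omega_k$. It is at most $1/\omega_k$.

For the stated example take $t=1/\omega_k$. Each of the first $2k-2$ steps traverses a full side at unit speed, and the last travels a distance $1/(1+c)$. Thus $\Omega(t)=\omega_k$, and equality holds. ∎

## 8 Proof of Theorem 3

Here $\kappa=\sqrt\alpha\,e^{-\tau^2/(2\gamma)}$, so small $\kappa$ means large $\tau$. The equation $\Lambda'(\theta_*)=0$ implies $\sqrt{\alpha\nu}\le\theta_*\le\sqrt{\alpha\nu}+\alpha a$. Since $\nu\sim4\phi(\tau)/\tau^3$ and $a\sim2\phi(\tau)/\tau$,
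$$\theta_*=e^{-\tau^2/4+O(\log\tau)}. \tag{10}$$
By Theorem 1, it suffices to compare the $\theta_k$ with $\theta_*$. We use the interlacing inequalities $\theta_{k+r}\le\lambda_k(H)\le\theta_k$.

### 8.1 The case $\gamma<2$

The matrix $H-\Sigma$ is supported on an $s_0\times s_0$ block, with entries at most $\tau/\sqrt n$ in modulus. Hence $\|H-\Sigma\|\le\kappa\tau$, which is less than $\theta_*$ for large $\tau$ by (10).

It follows that $\theta_r\ge\min_q\beta_q-\kappa\tau>\theta_*$. On the subspace $\{(x,y):W^{\mathsf T}x=0\}$, of codimension $r$, the quadratic form of $D$ is $x^{\mathsf T}(H-\Sigma)x+\alpha a\|y\|^2$. So $\theta_{r+1}\le\max(\kappa\tau,\alpha a)<\theta_*$. ∎

### 8.2 The upper bound for $\gamma>2$

Assume $w=\sqrt\beta\,v\ge0$, and write its nonzero entries as $w_i=n^{-1/4}e^{u_i}$. Then
$$H_{ij}=w_iw_j\,\bar g(e^{u_i+u_j}),\qquad\bar g(x)=g(x)/x=\int_0^1g'(tx)\,dt.$$
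We approximate $H$ by a matrix of low rank.

Coordinates with $u_i<-\tau^2$ contribute at most $\kappa e^{-2\tau^2}$ to $\|w\|^2$. Deleting their rows and columns changes $H$ by at most $Ce^{-\tau^2}$ in Frobenius norm. In rows with $u_i>2\tau^2$, we can then replace $\bar g$ by one, with error at most $\tau e^{-\tau^2}$. These rows now have rank at most one.

For the other rows we use analyticity. If $|\arg x|\le\pi/6$, then $|g''(x)|\le e^{-|x|^2/4+\tau|x|}$. Integrating along rays gives $|\bar g(x)|\le5e^{\tau^2}$ in this sector. Cover $[-\tau^2,2\tau^2]$ by $\lceil6\tau^2\rceil$ intervals of length $1/2$. On each, replace $u\mapsto\bar g(e^{u+u_j})$ by its Taylor polynomial of degree $d=\lceil4\tau^2\rceil$ at the midpoint. Cauchy's estimate on a disc of radius $1/2$ bounds the error by $5e^{\tau^2}2^{-d}\le5e^{-\tau^2}$. The rows in one interval now have rank at most $d+1$.

Altogether, $H$ is within $C\tau e^{-\tau^2}<\theta_*$ of a matrix whose rank is at most an absolute constant times $\tau^4$. ∎

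### 8.3 The lower bound for $\gamma>2$

Fix $0<\delta\le1/100$ with $\frac14-3\delta>\frac1{2\gamma}$. Put
$$\ell=\tau^2/60,\qquad I_\pm=\pm[\ell,5\ell],\qquad\kappa'=e^{-(1/4-3\delta)\tau^2}.$$
For large $\tau$ we have $\kappa'\le\kappa/2$.

Give $w$ a group of $\lfloor\kappa'\sqrt n\rfloor$ coordinates $n^{-1/4}e^{u_i}$, with the $u_i$ equally spaced in $I_+\cup I_-$. Their squared norm is at most $\kappa'e^{10\ell}<\beta$. Spread the rest of $\beta$ equally over $\lfloor\kappa\sqrt n/2\rfloor$ further coordinates. This spike satisfies A0 and $s_0\le\kappa\sqrt n$.

Let $\mathcal H$ be the operator on $L^2(I_+\cup I_-)$ with kernel $g(e^{u+u'})$. As $n\to\infty$, the top eigenvalues of the principal submatrix of $H$ on the first group converge to those of $\kappa'\mathcal H/(8\ell)$. By (10), it suffices to find $c_\gamma\tau^4$ eigenvalues of $\mathcal H$ above $e^{-\delta\tau^2}/2$.

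*The diagonal blocks.* On $I_-\times I_-$ the kernel is at most $e^{-2\ell}$. On $I_+\times I_+$ it is within $e^{-2\ell}$ of $e^ue^{u'}-\tau$, because $g(x)=x-\tau+\int_x^\infty(t-x)g''(t)\,dt$. So the diagonal blocks form an operator of rank two, up to an error of norm at most $4\ell e^{-2\ell}<e^{-\delta\tau^2}/2$. It remains to find enough singular values of size at least $e^{-\delta\tau^2}$ in the block $\mathcal B:L^2(I_+)\to L^2(I_-)$.

*The off-diagonal block.* Put $q(u)=e^{2u}g''(e^u)$. For smooth $\psi$ supported in $[2\ell,4\ell]$, integration by parts gives
$$\mathcal B(\psi''+\psi')(u)=\int q(u+u')\psi(u')\,du'. \tag{11}$$

The probability density $q/\tau$ is an exponential tilt of the density of $\log T$, so it is infinitely divisible by Proposition 7.1. Using $x\log^2x\le(x-1)^2$, its variance is at most
$$\int_0^\infty\frac t\tau\log^2\Big(\frac t\tau\Big)\phi(t-\tau)\,dt\le\tau^{-2}.$$
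Its $j$-th convolution root therefore has a characteristic function of modulus at least $1-\omega^2/(2j\tau^2)$. Taking the $j$-th power and letting $j\to\infty$ gives
$$\Big|\int e^{i\omega u}q(u)\,du\Big|\ge\tau e^{-\omega^2/(2\tau^2)}. \tag{12}$$

Fix a smooth bump function. Let $\mathcal E$ be the span of as many disjoint translates of it as fit in $[2\ell,4\ell]$, after scaling so that $\|\psi'\|=\frac12\sqrt\delta\,\tau^2\|\psi\|$ on $\mathcal E$. Then $\dim\mathcal E$ has order $\sqrt\delta\,\tau^4$. The map $\psi\mapsto\psi''+\psi'$ is injective on $\mathcal E$, with norm at most $C\tau^4$.

For $\psi\in\mathcal E$, at least three quarters of the squared Fourier mass lies in $|\omega|\le\sqrt\delta\,\tau^2$. By (12), the right side of (11) has $L^2(\mathbb R)$ norm at least $\frac12e^{-\delta\tau^2/2}\|\psi\|$. By Young's inequality, its part outside $I_-$ has norm at most $\|\psi\|\int_{|u|\ge\ell}q\le e^{-2\ell}\|\psi\|$. Hence, for large $\tau$,
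$$\|\mathcal B(\psi''+\psi')\|\ge e^{-\delta\tau^2}\|\psi''+\psi'\|\qquad\text{for all }\psi\in\mathcal E.$$
Thus $\mathcal B$ has at least $\dim\mathcal E$ singular values of the required size, and $\mathcal H$ has at least $\dim\mathcal E-2$ eigenvalues above $e^{-\delta\tau^2}/2$. ∎

## References

[AW09] A. Amini and M. Wainwright, *High-dimensional analysis of semidefinite relaxations for sparse principal components*, Ann. Statist. 37 (2009).

[BBP05] J. Baik, G. Ben Arous and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).

[BGN11] F. Benaych-Georges and R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. 227 (2011).

[BvH16] A. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016).

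[CS13] X. Cheng and A. Singer, *The spectrum of random inner-product kernel matrices*, Random Matrices Theory Appl. 2 (2013).

[dKNS20] T. d'Orsi, P. Kothari, G. Novikov and D. Steurer, *Sparse PCA: algorithms, adversarial perturbations and certificates*, FOCS 2020.

[DM16] Y. Deshpande and A. Montanari, *Sparse PCA via covariance thresholding*, J. Mach. Learn. Res. 17 (2016); arXiv:1311.5179.

[Fel23] M. Feldman, *Spectral properties of elementwise-transformed spiked matrices*, preprint (2023).

[FM19] Z. Fan and A. Montanari, *The spectral norm of random inner-product kernel matrices*, Probab. Theory Related Fields 173 (2019); arXiv:1507.05343.

[FMR24] M. Feldman, T. Misiakiewicz and E. Romanov, *Sparse PCA: phase transitions in the critical regime*, arXiv:2412.21038.

[GKK+23] A. Guionnet, J. Ko, F. Krzakala, P. Mergny and L. Zdeborová, *Spectral phase transitions in non-linear Wigner spiked models*, preprint (2023).

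[JL09] I. Johnstone and A. Lu, *On consistency and sparsity for principal components analysis in high dimensions*, J. Amer. Statist. Assoc. 104 (2009).

[JTT13] D. Jacobs, V. Trevisan and F. Tura, *Eigenvalue location in threshold graphs*, Linear Algebra Appl. 439 (2013).

[KNV15] R. Krauthgamer, B. Nadler and D. Vilenchik, *Do semidefinite relaxations solve sparse PCA up to the information limit?*, Ann. Statist. 43 (2015).

[Kre55] M. G. Krein, *On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability*, Amer. Math. Soc. Transl. (2) 1 (1955).

[Lef17] P. Lefèvre, *The Volterra operator is finitely strictly singular from $L^1$ to $L^\infty$*, J. Approx. Theory 214 (2017).

[Nov23] G. Novikov, *Sparse PCA beyond covariance thresholding*, COLT 2023.

[Pau07] D. Paul, *Asymptotics of sample eigenstructure for a large dimensional spiked covariance model*, Statist. Sinica 17 (2007).

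[Pis86] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer (1986).
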